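# The Sample Complexity of Optimizing a Convex Function over an Arbitrary Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the domain affects the number of samples needed to minimize a convex function with values in $[0,1]$. Balkanski and Singer showed that on the cube, polynomially many samples leave an error of $1/2-o(1)$. We prove that no convex domain avoids such an obstruction. On every convex body in $\mathbb R^n$, subexponentially many samples from any distribution leave an error of at least $\sqrt2-1-o(1)$, even for a PAC-learnable class. For fixed $\epsilon<1/3$, error $\epsilon$ requires $(1/\epsilon-2-o(1))^n$ samples on every convex body, while random search needs only $O(\epsilon^{-n})$. The constants $\sqrt2-1$ and $2$ are both optimal. We show this by determining the exact base of the exponential sample complexity on the Euclidean ball, under the best sampling distribution, for every fixed $\epsilon<\sqrt2-1$.

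**Keywords:** Optimization from samples, sample complexity, convex geometry

## 1. Introduction

This paper asks whether there is a convex domain on which bounded convex functions can be minimized from data. The algorithm sees the values of an unknown function at independent random points and must then commit to a solution.

Balkanski and Singer (2017) gave a negative answer for the cube. The center of the cube has error at most $1/2$, and polynomially many samples cannot improve on this by a constant, even when the function is learnable. Their construction partitions the coordinates at random, so it relies on the product structure of the cube. Many problems have other domains: an allocation lies in a simplex, a flow in a polytope, and a regularized model in a norm ball. The next example shows that the domain changes the answer.

### 1.1. Samples are more useful on the ball than on the cube

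Let $B=B^n$ be the Euclidean unit ball, and let $f:B\to[0,1]$ be continuous and convex. It is convenient to maximize the concave function $\psi=1-f$. Every affine function that is nonnegative on $B$ has the form $\alpha(1+\langle u,\cdot\rangle)$ with $\alpha\ge0$ and $|u|\le1$.

Suppose we know an approximate tangent at the origin, that is, an affine function $\tau=\alpha_0(1+\langle g,\cdot\rangle)\ge\psi$ with $\alpha_0\le\psi(0)+\xi$. We return $\hat x=\frac{\sqrt2-1}{2}g$.

Let $\lambda=\alpha(1+\langle u,\cdot\rangle)$ be any affine majorant of $\psi$, so that $\alpha_0\le\alpha+\xi$. Averaging $\tau$ and $\lambda$, and using $|g+u|\le\sqrt{2+2\langle g,u\rangle}\le\sqrt2(1+\langle g,u\rangle/2)$, we get

$$\max\psi-\xi\le\alpha\Big(1+\frac{|g+u|}2\Big)\le\Big(1+\frac1{\sqrt2}\Big)\lambda(\hat x).$$

Taking the infimum over $\lambda$ gives

$$\psi(\hat x)\ge(2-\sqrt2)(\max\psi-\xi).\tag{1}$$

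The error is therefore at most $\sqrt2-1+\xi$, where $\sqrt2-1\approx0.414$. After a slight smoothing of $\psi$, polynomially many samples provide such a tangent (Section 4). One might hope that a better domain brings the error close to zero.

### 1.2. Optimization from samples over a convex body

A convex body is a compact convex set with nonempty interior. It need not be symmetric, and it is known to the algorithm.

**Definition 1** *A class $\mathcal F$ of functions on a convex body $K$ is $(\epsilon,p)$-optimizable from $m$ samples if there are a distribution $\mathcal D$ on $K$ and an algorithm with the following property. For every $f\in\mathcal F$, given $\lfloor m\rfloor$ independent samples $(x_i,f(x_i))$ with $x_i\sim\mathcal D$, the algorithm returns $\hat x\in K$ such that $f(\hat x)-\min_Kf\le\epsilon$ with probability at least $p$.*

Algorithms may be randomized and computationally unbounded. Let $\operatorname{err}_K(m)$ be the infimum of those $\epsilon$ for which the class of all continuous convex $f:K\to[0,1]$ is $(\epsilon,2/3)$-optimizable from $m$ samples.

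*How small can the error be if we choose both the distribution and the domain?*

### 1.3. Main results

For subexponentially many samples, no domain improves on the example above. Throughout, PAC learnability refers to the absolute loss and to polynomial sample complexity, with no claim about running time.

**Theorem 2** *There are absolute constants $c_1,n_0>0$ with the following property. Let $n\ge n_0$ and $n^{-1/3}\le\eta\le1/4$. On every convex body $K\subset\mathbb R^n$ there is a PAC-learnable class of continuous convex functions $K\to[0,1]$ that is not $(\sqrt2-1-\eta,\ e^{-c_1\eta^2n})$-optimizable from $e^{c_1\eta^2n}$ samples.*

*On the ball, $\operatorname{poly}(n,1/\eta)$ samples and time suffice for error $\sqrt2-1+\eta$ with probability $2/3$.*

With exponentially many samples, the natural baseline is random search. If $x^\star$ is a minimizer, every point of $(1-\epsilon)x^\star+\epsilon K$ has error at most $\epsilon$. The best of $\lceil2\epsilon^{-n}\rceil$ uniform samples therefore has error at most $\epsilon$ with probability at least $1-e^{-2}$. No choice of domain, distribution and algorithm lowers the base $1/\epsilon$ by more than two.

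**Theorem 3** *Fix $0<\epsilon<1/3$, $1\le\beta<1/\epsilon-2$ and $p>0$. For $n\ge n_0(\epsilon,\beta,p)$, on every convex body $K\subset\mathbb R^n$ there is a PAC-learnable class of continuous convex functions $K\to[0,1]$ that is not $(\epsilon,p)$-optimizable from $\beta^n$ samples.*

On the ball we determine the whole tradeoff. Let $\beta_0\approx1.2106$ be the positive solution of $\beta^6=1+\beta^4$, and define the continuous, strictly increasing function

$$\Psi(\beta)=\begin{cases}\sqrt{1+\beta^4}&\text{if }1\le\beta\le\beta_0,\\ \beta+\sqrt{1-\beta^{-2}}&\text{if }\beta\ge\beta_0.\end{cases}$$

**Theorem 4** *For every fixed $\beta>1$,*

$$\lim_{n\to\infty}\operatorname{err}_{B^n}(\beta^n)=\frac1{1+\Psi(\beta)}.$$

For fixed $0<\epsilon<\sqrt2-1$, the sample complexity on the ball is thus $(\beta_\epsilon+o(1))^n$, where $\Psi(\beta_\epsilon)=1/\epsilon-1$. Since $\beta_\epsilon=1/\epsilon-2+O(\epsilon^2)$, the constant $2$ in Theorem 3 cannot be decreased. The table compares the three bases.

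| Error $\epsilon$ | Lower bound on every body | Exact base on the ball | Random search |
|---|---|---|---|
| $0.4$ | greater than $1$ | $1.057\ldots$ | $2.5$ |
| $0.25$ | $2$ | $2.118\ldots$ | $4$ |
| $0.1$ | $8$ | $8.007\ldots$ | $10$ |

We do not know whether the ball is exactly the easiest domain for each fixed $\beta>1$.

### 1.4. Technical overview

The usual hard instances hide one random linear function behind another, which works because both are nearly zero at any fixed point. A general body need not offer suitable linear functions. We instead define them on a slice of proportional dimension and extend them nonlinearly to the body. Two independent extensions need not be near zero at a fixed point, but they concentrate around the same value. Choosing the widest among all parallel slices ensures that the algorithm gains nothing by leaving the slice. The constants lost in finding the slice then affect only the number of samples, and the error constant stays sharp.

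For Theorem 3, we cut the body into parallel sections of constant codimension. We place candidate optima at random in a constant number of sections, coupled so that each of their convex combinations is spread out. A sample can distinguish the candidates only if it is near one of these combinations, and a volume computation bounds the probability of this event.

For the upper bound on the ball, we estimate tangents along random rays. A minimax argument then produces one point that is good for every function consistent with these tangents.

### 1.5. Related work

**Optimization from samples.** Balkanski, Rubinstein and Singer (2017) introduced the model for set functions. The closest work is Balkanski and Singer (2017), who show that $e^{\Omega(n^{1/3})}$ samples are needed to beat error $1/2-o(1)$ on the cube. See Qian et al. (2026) for a recent account. On the cube, their error constant is larger than that of Theorem 2. Their functions are minimized at vertices, however, so $O(2^n)$ samples minimize them exactly, whereas the base in Theorem 3 grows with $1/\epsilon$. We use their division of a lower bound into indistinguishability and gap conditions.

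**Parallel convex optimization.** Maxima of shifted random linear functions go back to Nemirovski (1994). They were developed for Euclidean settings by Woodworth et al. (2018) and Balkanski and Singer (2018), and for $\ell_p$ and Schatten balls by Diakonikolas and Guzmán (2019), whose minimax estimate of the optimum we also use. On the ball alone, the lower bound in Theorem 2 is essentially the two-piece case of these constructions. The new point is that the same constant holds on every body. Braun, Guzmán and Pokutta (2017) transfer sequential lower bounds to $\ell_p$ balls through Euclidean sections and linear extensions. Duchi, Ruan and Yun (2018) study few rounds with possibly exponentially many queries.

**Upper bounds.** Inequality (1) is a bounded-range analogue of the optimal one-step guarantee for Lipschitz functions (Drori and Teboulle, 2016). Our gradient estimator is that of Flaxman, Kalai and McMahan (2005).

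**Convex geometry.** Every high-dimensional norm ball contains exponentially many points at mutual distance at least nearly $\sqrt2$. Bourgain derived this from Milman's quotient of subspace theorem (see Füredi and Loeb, 1994), and Arias-de-Reyna, Ball and Villa (1998) proved a sharp probabilistic version. Theorem 2 uses Milman's theorem in the same spirit. The proof of Theorem 3 borrows the coupling from Knothe's (1957) proof of the Brunn–Minkowski inequality and the product maximization behind Lozanovskii's (1969) factorization. Appendix A states the geometric results we cite.

## 2. Impossibility of optimization from samples on every convex body

Section 2.1 gives a hardness lemma. We apply it to subexponential sample sizes in Section 2.2, to exponential sample sizes in Section 2.3, and to the ball in Section 2.4. Learnability is proved in Section 3.

### 2.1. A hardness lemma

A *reward* is an upper semicontinuous concave function $\psi:K\to[0,1]$. Let $o$ be the centroid of $K$. For a parameter $\xi\in(0,1)$, set

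$$f^\psi(x)=1-\psi((1-\xi)x+\xi o).$$

This convex function is continuous on $K$, because it evaluates $\psi$ only at interior points.

**Lemma 5** *Let $A,W$ be independent random variables, $\psi_{A,W}$ a random reward, and $g_A$ a function determined by $A$. Assume:*

1. ***Indistinguishability.*** *For every fixed $x\in K$, $\Pr[\psi_{A,W}(x)\ne g_A(x)]\le p_1$.*
2. ***Gap.*** *For every point $x(A)\in K$ determined by $A$, $\Pr[\max\psi_{A,W}-\psi_{A,W}(x(A))\le\epsilon+\xi]\le p_2$.*

*Then the class $\{f^{\psi_{a,w}}\}$ is not $(\epsilon,p)$-optimizable from $m$ samples for any $p>mp_1+p_2$.*

**Proof** By concavity, $\max_{(1-\xi)K+\xi o}\psi\ge\max\psi-\xi$. A point with error $\epsilon$ for $f^\psi$ therefore yields a point with error at most $\epsilon+\xi$ for $\psi$.

Condition on the sample points and the algorithm's randomness. Except with probability $mp_1$, the observed values are those given by $g_A$. The output on these values is determined by $A$, so it succeeds with probability at most $p_2$. The average success probability is at most $mp_1+p_2$, and so is the success probability for some $(a,w)$. ∎

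All our rewards use one extension operation. For a compact convex set $C\subseteq K$ and an affine function $\ell$ on $C$, consider

$$x\mapsto\max\{s\,\ell(y):\ s\in[0,1],\ y\in C,\ x\in sy+(1-s)K\}.\tag{2}$$

This function is nonnegative on $K$, at least $\ell$ on $C$, and upper semicontinuous by compactness. It is concave because the constraints are convex and the objective is linear in $(x,s,sy)$.

We also use the following consequence of the convexity of $K$.

**Rounding.** Let $y_k\in K$ and $\pi_k\ge0$ with $\sum_k\pi_k\le1$. The relation $x\in\sum_k\pi_ky_k+(1-\sum_k\pi_k)K$ remains true if the $\pi_k$ are decreased to other nonnegative values.

### 2.2. The construction for subexponentially many samples

For a compact convex set $T\subset\mathbb R^k$, let $h_T(a)=\max_{z\in T}\langle a,z\rangle$. Let $M(T)=\mathbb E\,h_T(a)$, where $a$ is a uniform unit vector. The quantity $M$ is invariant under translations and under $T\mapsto-T$.

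**The slice.**

**Lemma 6** *There is an absolute constant $R$ with the following property. After translating $K$, we have $0\in K$, and there are a subspace $E$, an integer $k\ge n/2$ and a linear map $P:E\to\mathbb R^k$ such that the sets $T_v=P((K-v)\cap E)$ satisfy*

$$T_v\subseteq RB^k\quad\text{and}\quad M(T_v)\le M(T_0)=1\qquad\text{for all }v\in K.$$

**Proof** Let $L=K-K$. By (A2), there are $E$, $k$ and $P$ with $B^k\subseteq P(L\cap E)\subseteq C_0B^k$. In particular, $T_v\subseteq C_0B^k$ for every $v\in K$.

We next find a slice with large $M$. By (A4), there is $v\in K$ such that $S=(K-v)\cap(v-K)$ has volume at least $8^{-n}\operatorname{vol}L$. Also $S\subseteq L/2$. Take a maximal set of points $y_i\in L\cap E$ whose pairwise differences lie outside $S$. The sets $y_i+S/2$ are disjoint and lie in $\frac54L$, so there are at most $20^n$ of them.

By maximality, the sets $y_i+(S\cap E)$ cover $L\cap E$. Hence $20^n$ translates of $T_v$ cover $B^k$, and (A5) gives $M(T_v)\ge20^{-n/k}\ge1/400$.

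For each $a$, the function $v\mapsto h_{T_v}(a)$ is upper semicontinuous on $K$. By Fatou's lemma, so is $v\mapsto M(T_v)$. Translate a maximizer to the origin and rescale $P$ so that the maximum is $1$. The lemma holds with $R=400C_0$. ∎

**The functions.** Put $\xi=\eta/5$ and $\kappa=2-\sqrt2=(1+1/\sqrt2)^{-1}$. For a unit vector $a\in\mathbb R^k$, let $\phi_a$ be the extension (2) of $y\mapsto1+\langle a,Py\rangle$ from $K\cap E$. For fixed $x$, the value $\phi_a(x)$ is $R$-Lipschitz in $a$. Draw independent uniform unit vectors $a,w\in\mathbb R^k$, and set

$$g_a=\min\{1,\kappa\phi_a\},\qquad\psi_{a,w}=\min\{g_a,\ \kappa(\phi_w+\xi)\}.$$

**Indistinguishability and gap.** In this subsection, *with high probability* means with probability $1-e^{-\Omega(\eta^2n)}$, with an absolute implied constant. Since $\eta\ge n^{-1/3}$ and $n\ge n_0$, we may take union bounds over $O(n)$ such events. We may also assume $2(1+R)/k\le\xi$.

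**Lemma 7** *For every fixed $x\in K$, with high probability $\phi_w(x)\le1+2\xi$.*

**Proof** Let $Y_s=\{y\in K\cap E:x\in sy+(1-s)K\}$. We claim that $M(sPY_s)\le1-s$ whenever $Y_s$ is nonempty. For $s=1$, the set is a single point.

For $s<1$, fix a representation $x=sy_0+(1-s)v$ with $y_0\in Y_s$ and $v\in K$. Any other such representation $x=sy+(1-s)u$ satisfies $s(y_0-y)=(1-s)(u-v)$, so $u-v\in(K-v)\cap E$. Therefore

$$sPY_s\subseteq sPy_0-(1-s)T_v,$$

and the claim follows from Lemma 6.

The function $F_s(w)=s+s\,h_{PY_s}(w)$ is thus $R$-Lipschitz with mean at most $1$. By (A1), with high probability $F_s(w)\le1+\xi$ for all multiples $s$ of $1/k$ with $Y_s\ne\emptyset$. Rounding the optimal $s$ in (2) down to such a multiple loses at most $(1+R)/k\le\xi$. ∎

**Lemma 8** *With high probability, $\max\psi_{a,w}\ge1-3\kappa\xi$.*

**Proof** By the minimax theorem,

$$\max_{z\in T_0}\min\{\langle a,z\rangle,\langle w,z\rangle\}=\min_{t\in[0,1]}h_{T_0}(ta+(1-t)w).\tag{3}$$

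For fixed $t$, the vector $ta+(1-t)w$ has a uniform direction, and its squared length is at least $(1+\langle a,w\rangle)/2$. By (A1), with high probability $\langle a,w\rangle\ge-\xi$ and

$$h_{T_0}(ta+(1-t)w)\ge\frac{(1-\xi)^{3/2}}{\sqrt2}\ge\frac1{\sqrt2}-2\xi$$

for all multiples $t$ of $1/k$. The left side is $2R$-Lipschitz in $t$, so (3) is at least $1/\sqrt2-3\xi$. At a corresponding point of $K\cap E$, both $\phi_a$ and $\phi_w$ are at least $1/\kappa-3\xi$. ∎

**Proof of the lower bound in Theorem 2** For fixed $x$, the variables $\phi_a(x)$ and $\phi_w(x)$ have the same mean. With high probability both are within $\xi/2$ of it, and then $\psi_{a,w}(x)=g_a(x)$.

For a point $x(a)$, condition on $a$ and apply Lemma 7. With high probability, $\psi_{a,w}(x(a))\le\kappa(1+3\xi)$. Together with Lemma 8, this shows that with high probability the error is at least

$$1-\kappa-6\kappa\xi>\sqrt2-1-4\xi=(\sqrt2-1-\eta)+\xi.$$

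Lemma 5 applies with $p_1,p_2\le e^{-\Omega(\eta^2n)}$, and the claim follows for small enough $c_1$. ∎

### 2.3. Impossibility with exponentially many samples

Let $s_C$ be the extension (2) of the constant $1$ from $C$. In the remaining constructions, $A$ specifies points $x_1,\dots,x_J\in K$ and affine functions $\lambda_1,\dots,\lambda_J$ that are nonnegative on $K$ and satisfy $\lambda_j(x_j)\ge1$. The variable $W$ is a uniform index $j\in[J]$. We set

$$C=\operatorname{conv}\{x_1,\dots,x_J\},\qquad g_A=s_C,\qquad\psi_{A,j}=\min\{s_C,\lambda_j\}.\tag{4}$$

Then $\max\psi_{A,j}=\psi_{A,j}(x_j)=1$.

The next two lemmas are proved in Appendix B. The first selects the sections that will contain the points $x_j$, and the second places the points in them.

**Lemma 9** *For all $b,\xi\in(0,1)$ and $J\in\mathbb N$ there is an integer $d$ with the following property. Let $Z\subseteq2B^d$ be compact and convex with $B^d\subseteq Z-Z$. Let $r:Z\to[0,1]$ be upper semicontinuous and concave with maximum $1$. Then there are $t\in(0,2]$, $\nu>0$, orthonormal vectors $u_1,\dots,u_J$ and points $z_1,\dots,z_J\in Z$ such that the functions $\ell_j(z)=1+\xi+t\langle u_j,z\rangle$ satisfy, for all $j,k$:*

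1. *$\ell_j\ge\nu r$ on $Z$;*
2. *$\ell_j(z_j)\ge1+b$ and $\nu r(z_j)\ge(1-\xi)(1-b)$;*
3. *$\ell_j(z_k)\ge1$.*

**Lemma 10** *Let $Q_1,\dots,Q_J\subset\mathbb R^N$ be convex bodies of volume at least $v$. There are jointly distributed random points $Y_k\in Q_k$ such that, for all weights $\pi_k\ge0$ with sum $s>0$ and all Borel sets $G$,*

$$\Pr\Big[\sum_k\pi_kY_k\in G\Big]\le\frac{\operatorname{vol}G}{s^Nv}.$$

**Proof of the lower bound in Theorem 3** Choose $\gamma>\beta$ and $\xi>0$ such that

$$(1-\xi)\gamma>\beta\qquad\text{and}\qquad\epsilon+4\xi<\frac1{\gamma+2}.$$

Put $b=1/(1+\gamma)$, choose $J>32/(p\xi^2)$, and take $d$ from Lemma 9. None of these depends on $n$ or $K$.

*The sections.* Apply (A3) to $K-K$. After an affine change of coordinates, $0\in K\subset\mathbb R^d\times\mathbb R^N$ with $N=n-d$, and the projection $Z$ of $K$ onto $\mathbb R^d$ satisfies $B^d\subseteq Z-Z\subseteq2B^d$. Since $0\in Z$, also $Z\subseteq 2B^d$. Let

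$$K_z=\{y:(z,y)\in K\},\qquad r(z)=(\operatorname{vol}_NK_z)^{1/N}.$$

The function $r$ is upper semicontinuous, and it is concave on $Z$ by the Brunn–Minkowski inequality. Rescale the last $N$ coordinates so that $\max r=1$.

Apply Lemma 9, and then Lemma 10 with $Q_k=K_{z_k}$. In (4), take

$$x_k=(z_k,Y_k),\qquad\lambda_j(z,y)=\frac{\ell_j(z)}{1+b}+\xi.$$

Properties 1 and 2 give $\lambda_j\ge0$ on $K$ and $\lambda_j(x_j)\ge1$.

*Gap.* Every $z\in Z$ satisfies $\sum_jt^2\langle u_j,z\rangle^2\le16$. At any point of $K$, all but $16/\xi^2$ indices therefore have $\lambda_j\le1/(1+b)+3\xi$. For these indices, the error is at least

$$\frac b{1+b}-3\xi=\frac1{\gamma+2}-3\xi>\epsilon+\xi.$$

The gap condition holds with $p_2<p/2$.

*Indistinguishability.* Fix $x=(z,y)$ and $j$, and suppose that $\lambda_j(x)<s_C(x)$. By rounding, there are nonnegative multiples $\pi_k$ of $\xi/J$, with sum $s\in[s_C(x)-\xi,1]$, such that

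$$x\in\sum_k\pi_kx_k+(1-s)K\qquad\text{and}\qquad\ell_j(z)<(1+b)s.\tag{5}$$

There are at most $(1+J/\xi)^J$ choices of weights. We bound the probability of (5) for one fixed choice.

The inequality in (5) is deterministic, so assume that it holds. It forces $s>0$. If $s=1$, the probability is zero by Lemma 10. Otherwise, the deterministic point $z'=(z-\sum_k\pi_kz_k)/(1-s)$ must lie in $Z$. Properties 1 and 3 give

$$(1+b)s>\ell_j(z)=\sum_k\pi_k\ell_j(z_k)+(1-s)\ell_j(z')\ge s+(1-s)\nu r(z').$$

Hence $(1-s)\nu r(z')<bs$. The inclusion in (5) says that $\sum_k\pi_kY_k\in y-(1-s)K_{z'}$. By Lemma 10 and property 2, its probability is at most

$$\Big(\frac{(1-s)r(z')}{s\min_kr(z_k)}\Big)^N\le\Big(\frac b{(1-\xi)(1-b)}\Big)^N=((1-\xi)\gamma)^{-N}.$$

We may thus take $p_1=(1+J/\xi)^J((1-\xi)\gamma)^{d-n}$. Then $\beta^np_1\to0$ uniformly in $K$, and Lemma 5 completes the proof. ∎

### 2.4. A sharper bound for the ball

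On the ball, we can also rotate the functions $\lambda_j$ at random. Here and in Section 4, for $\gamma>1$ we write $\theta=\sqrt{1-\gamma^{-2}}$. All vectors $c,\Delta$ satisfy

$$|\theta c+\Delta|^2-2\theta\langle\theta c+\Delta,c\rangle+|c|^2=|\Delta|^2+|c|^2/\gamma^2.\tag{6}$$

**Proposition 11** *For every $\beta>1$, $\liminf_n\operatorname{err}_{B^n}(\beta^n)\ge1/(1+\Psi(\beta))$.*

**Proof** Fix $\gamma>\beta$ and put $b=1/\Psi(\gamma)$. We first choose $\mu,\sigma\in(0,1]$ with

$$\mu\sigma=b\qquad\text{and}\qquad\sqrt{1-\sigma^2}\sqrt{1-\theta^2\mu^2}=\gamma b.\tag{7}$$

If $\gamma\le\beta_0$, take $\mu=1$ and $\sigma=b$. Otherwise take $\sigma^2=\theta b$ and $\mu^2=b/\theta$. In the second case, (7) follows from $1-\theta b=\gamma b$, and $\mu\le1$ is equivalent to $\gamma^6\ge1+\gamma^4$.

Let $A=(u_0,\dots,u_J)$ be a uniformly random orthonormal frame, and let $\Pi$ be the orthogonal projection onto its span. In (4), take

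$$x_j=\sqrt{1-\sigma^2}\,u_0+\sigma u_j,\qquad\lambda_j(x)=\frac{1+\mu\langle u_j,x\rangle}{1+b}.$$

At any point $x\in B$, all but $1/\xi^2$ indices have $\langle u_j,x\rangle\le\xi$, and hence error at least $b/(1+b)-\xi$. The gap condition holds for every $\epsilon<b/(1+b)-2\xi$, with $p_2=1/(J\xi^2)$.

We claim that $\lambda_j(x)\ge s_C(x)$ whenever $|\Pi x|\le\theta|x|$. We may assume $s=s_C(x)>0$. Choose $c\in C$ with $x\in sc+(1-s)B$, and put $x'=x/s$. Then $1/s\ge1+|x'-c|$. Also $|c|\ge\sqrt{1-\sigma^2}$ and $\langle u_j,c\rangle\ge0$.

Define $\Delta$ by $\Pi x'=\theta(\theta c+\Delta)$, so that $|x'|\ge|\theta c+\Delta|$. By (6), Cauchy–Schwarz and (7),

$$|x'-c|\ge\sqrt{|\Delta|^2+|c|^2/\gamma^2}\ge\theta\mu|\Delta|+\frac{|c|}\gamma\sqrt{1-\theta^2\mu^2}\ge\theta\mu|\Delta|+b.$$

Since $\langle u_j,x'\rangle\ge-\theta|\Delta|$, we obtain

$$(1+b)\frac{\lambda_j(x)}s=\frac1s+\mu\langle u_j,x'\rangle\ge1+b,$$

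which proves the claim.

By (A6) and rotation invariance, a fixed $x$ has $|\Pi x|>\theta|x|$ with probability at most $p_1=\gamma^{-n+o(n)}$. Apply Lemma 5 with a fixed $J\ge3/\xi^2$, and then let $\xi\to0$ and $\gamma\to\beta$. ∎

## 3. Learnability of the hard classes

A class is *PAC learnable with the absolute loss* if there is a learner with the following guarantee. For every distribution $\mathcal D$ and every member $f$, given $\operatorname{poly}(n,1/\rho,1/\delta)$ samples, it returns $\tilde f$ such that $\mathbb E_{\mathcal D}|\tilde f-f|\le\rho$ with probability at least $1-\delta$.

**Lemma 12** *The classes of Sections 2.2 and 2.3 are PAC learnable, with sample bounds independent of $K$.*

**Proof** Suppose a class of $[0,1]$-valued functions has a $\rho/2$-net of size $\mathcal N$ in the supremum norm. By Hoeffding's inequality, minimizing the empirical loss over the net learns the class from $O(\rho^{-2}\log(2\mathcal N/\delta))$ samples. It remains to bound the sizes of nets.

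In Section 2.2, $\psi_{a,w}$ is $R$-Lipschitz in each of $a$ and $w$. There is therefore a $\rho$-net of size $\exp(O(n\log(2/\rho)))$.

In Section 2.3, the functions $\lambda_j$ are fixed, so it suffices to approximate $s_C$ on $(1-\xi)K+\xi o$. Take $o=0$ and $S=K\cap(-K)$. Let $C'$ be the convex hull of points $x_k'\in K$ with $x_k-x_k'\in\rho\xi S$.

Suppose that $x\in(1-\xi)K$ and $x\in sc+(1-s)K$ with $c\in C$. Let $c'\in C'$ be the corresponding convex combination, and put $s'=(1-\rho)s$. Then

$$x-s'c'=(1-\rho)(x-sc)+\rho x+s'(c-c')\in\big((1-\rho)(1-s)+\rho(1-\xi)+\rho\xi\big)K=(1-s')K.$$

By symmetry, $|s_C-s_{C'}|\le\rho$ on $(1-\xi)K$. Since $K\subseteq nS$ by (A4), a volume argument gives a set of at most $(1+2n/(\rho\xi))^n$ points from which every $x_k'$ can be chosen. The class has a $\rho$-net of size $\exp(O(Jn\log(2n/(\rho\xi))))$. ∎

## 4. Optimization from samples on the ball

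We now prove the upper bounds in Theorems 2 and 4. Lemmas 13 and 14 are proved in Appendix C.

### 4.1. Obtaining tangents from samples

Let $\psi=1-f$ and $\xi\in(0,1/2)$. Define

$$\tilde\psi(x)=\mathbb E\,\psi((1-\xi)x+\xi U),\qquad U\text{ uniform in }B.$$

This is a continuous reward, and concavity gives $(1-\xi)\psi(x)\le\tilde\psi(x)\le\psi((1-\xi)x)$. If $\hat x$ has error $\epsilon$ for $\tilde\psi$, then $(1-\xi)\hat x$ has error at most $\epsilon+\xi$ for $f$.

**Lemma 13** *For every finite set $X\subset\operatorname{int}B$, there is a distribution on $B$ with the following property. From $O(|X|n^3\xi^{-4}\log(2n|X|/\delta))$ samples, one can compute affine functions $(\tau_x)_{x\in X}$ such that, with probability at least $1-\delta$,*

$$\tau_x\ge\tilde\psi\ \text{ on }B\qquad\text{and}\qquad\tau_x(x)\le\tilde\psi(x)+\xi\qquad\text{for all }x\in X.$$

*For $X=\{0\}$, the computation takes polynomial time.*

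Take $X=\{0\}$ and $\xi=\eta/2$, and apply (1) to $\tilde\psi$. This completes the proof of Theorem 2.

For Theorem 4, fix $\gamma>1$. We estimate tangents on the following set.

**Lemma 14** *For all large $n$, there is a set $X\subset\operatorname{int}B$ of size $O_{\gamma,\xi}(n\gamma^n)$ with the following property. For all $c,u\in B$, there are $x\in X$ and $s\in[1/8,1]$ such that $x\in sc+(1-s)B$ and*

$$\frac{1+\langle u,x\rangle}s\le1+\theta^2\langle u,c\rangle+\frac{|c|}\gamma\sqrt{1-\theta^2|u|^2}+O(\sqrt\xi),$$

*where the last implied constant is absolute.*

### 4.2. Choosing the solution

Let $\Lambda=\min_{x\in X}\tau_x$. On the event of Lemma 13, $\Lambda$ is concave and $\Lambda\ge\tilde\psi\ge0$. A *scenario* is a triple $(v,y,\lambda)$ such that:

- $\lambda$ is affine and nonnegative on $B$, and $\lambda\ge\Lambda-\xi$ on $X$;
- $y\in B$ and $0<v\le\min\{1,\lambda(y),\Lambda(y)\}$.

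A scenario describes a possible maximum value, maximizer and affine majorant of the reward. The set of scenarios is determined by the data.

**Lemma 15** *There is an absolute constant $C_1$ such that, on the event of Lemma 13, some $\hat x\in B$ satisfies*

$$\lambda(\hat x)\ge\frac{\Psi(\gamma)}{1+\Psi(\gamma)}\,v-C_1\sqrt\xi\qquad\text{for every scenario }(v,y,\lambda).$$

**Proof** By compactness of $B$, it suffices to treat finitely many scenarios. By the minimax theorem, it then suffices to satisfy the inequality in expectation, for an arbitrary distribution on these scenarios. We derive two upper bounds on $V=\mathbb Ev$ and combine them.

Write $\lambda=\alpha(1+\langle u,\cdot\rangle)$ with $|u|\le1$. If $\mathbb E\alpha\ge1$, the point $\hat x=0$ works. Assume that $\mathbb E\alpha<1$, and set $c=\mathbb E[vy]/V\in B$.

*The first bound.* By concavity, $\Lambda(c)\ge\mathbb E[v\Lambda(y)]/V\ge\mathbb E[v^2]/V\ge V$. For each scenario, take $x$ and $s$ from Lemma 14. Since $\Lambda$ is concave and nonnegative, $\lambda(x)\ge\Lambda(x)-\xi\ge sV-\xi$. Dividing by $s$ and averaging gives

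$$V\le\mathbb E\Big[\alpha\Big(1+\theta^2\langle u,c\rangle+\frac{|c|}\gamma\sqrt{1-\theta^2|u|^2}\Big)\Big]+O(\sqrt\xi).\tag{8}$$

*The weights.* Let $(q_1,q_2)=(\gamma^4,1)/\sqrt{1+\gamma^4}$ if $\gamma\le\beta_0$, and let $(q_1,q_2)=(\gamma,\theta)$ otherwise. Since $4/3<\beta_0^2<3/2$, in both cases

$$q_1+q_2=\Psi(\gamma),\qquad q_1\le\gamma,\qquad q_1^2/\gamma^4+q_2^2=1,\qquad q_2\ge1/2.\tag{9}$$

*The second bound.* Put

$$k=q_2+1-|c|^2,\qquad\zeta=\langle c,y-c\rangle/k,\qquad\omega=\max\{0,1+\zeta\}.$$

The choice of $c$ gives $\mathbb E[v\zeta]=0$. Since $v\le\lambda(y)$,

$$V\le\mathbb E[\omega v]\le\mathbb E\big[\alpha\big(\omega+\langle u,c\rangle+\langle u,\omega y-c\rangle\big)\big].\tag{10}$$

*Combining the bounds.* The expression $(q_1/\gamma)^2(1-\theta^2|u|^2)+q_2^2|u|^2$ is affine in $|u|^2$. By (9), it is at most $1$ at both endpoints $|u|=0$ and $|u|=1$. Cauchy–Schwarz therefore gives

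$$\frac{q_1|c|}\gamma\sqrt{1-\theta^2|u|^2}+q_2\langle u,\omega y-c\rangle\le\sqrt{|c|^2+|\omega y-c|^2}.\tag{11}$$

We claim that

$$q_2\omega+\sqrt{|c|^2+|\omega y-c|^2}\le1+q_2.\tag{12}$$

If $\omega=0$, the left side is at most $\sqrt2<3/2$. Otherwise $\omega=1+\zeta$. Using $|y|\le1$, $\langle c,y\rangle=|c|^2+k\zeta$ and $k\ge1/2$, we get

$$|c|^2+|\omega y-c|^2\le1-2q_2\zeta+(1-2k)\zeta^2\le1-2q_2\zeta.$$

The square root of the right side is at most $1-q_2\zeta$, which proves (12).

Add $q_1$ times (8) to $q_2$ times (10), and apply (11) and (12):

$$\Psi(\gamma)V\le\mathbb E\big[\alpha\big(1+\Psi(\gamma)+(q_1\theta^2+q_2)\langle u,c\rangle\big)\big]+O(q_1\sqrt\xi).$$

The expectation equals $(1+\Psi(\gamma))\,\mathbb E\lambda(\hat x)$ for

$$\hat x=\frac{q_1\theta^2+q_2}{1+\Psi(\gamma)}\,c\in B.$$

Dividing by $1+\Psi(\gamma)\ge q_1$ completes the proof. ∎

**Proof of Theorem 4** Fix $\gamma\in(1,\beta)$ and $\xi\in(0,1/2)$. For large $n$, $\beta^n$ samples suffice to apply Lemma 13 to the set of Lemma 14, with $\delta=1/3$. The algorithm finds the point $\hat x$ of least norm satisfying the inequality of Lemma 15 and returns $(1-\xi)\hat x$. If there is no such point, it returns the origin.

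Assume the event of Lemma 13. Let $y$ maximize $\tilde\psi$, and let $v=\tilde\psi(y)$. If $v=0$, every point maximizes $\tilde\psi$. Otherwise, $(v,y,\lambda)$ is a scenario for every affine majorant $\lambda$ of $\tilde\psi$, because $\lambda(x)\ge\tau_x(x)-\xi\ge\Lambda(x)-\xi$ for $x\in X$.

Taking the infimum over these $\lambda$ in Lemma 15 shows that $\hat x$ has error at most $1/(1+\Psi(\gamma))+C_1\sqrt\xi$ for $\tilde\psi$. Hence

$$\limsup_n\operatorname{err}_{B^n}(\beta^n)\le\frac1{1+\Psi(\gamma)}+C_1\sqrt\xi+\xi.$$

Let $\xi\to0$ and $\gamma\to\beta$. Proposition 11 gives the matching lower bound. ∎

## Appendix A. Concentration and convex geometry

The following results are classical; see Artstein-Avidan, Giannopoulos and Milman (2015). The constants $c_0,C_0>0$ are absolute, and $L\subset\mathbb R^n$ is any origin-symmetric convex body.

**(A1) Concentration.** If $a$ is a uniform unit vector in $\mathbb R^k$ and $F$ is $R$-Lipschitz, then $\Pr[|F(a)-\mathbb EF(a)|\ge t]\le2e^{-c_0kt^2/R^2}$.

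**(A2) Quotient of subspace theorem** (Milman, 1985). There are a subspace $E$, an integer $k\ge n/2$ and a linear map $P:E\to\mathbb R^k$ with $B^k\subseteq P(L\cap E)\subseteq C_0B^k$.

**(A3) Dvoretzky's theorem, dual form.** If $n\ge n_0(d)$, there is a linear map $P:\mathbb R^n\to\mathbb R^d$ with $B^d\subseteq PL\subseteq2B^d$.

**(A4) Symmetrization.** Every convex body $K\subset\mathbb R^n$ satisfies the Rogers–Shephard bound $\operatorname{vol}(K-K)\le4^n\operatorname{vol}K$. By Fubini's theorem, the average of $\operatorname{vol}((K-v)\cap(v-K))$ over $v\in K$ is $2^{-n}\operatorname{vol}K$. If the centroid of $K$ is $0$, then $-K\subseteq nK$.

**(A5) Urysohn's inequality.** Every compact convex set $T\subset\mathbb R^k$ satisfies $M(T)\ge(\operatorname{vol}T/\operatorname{vol}B^k)^{1/k}$.

**(A6) Projections of the sphere.** For fixed $d$ and $n>d$, the projection of a uniform unit vector in $\mathbb R^n$ onto $\mathbb R^d$ has density $c_{n,d}(1-|y|^2)^{(n-d-2)/2}$ on $B^d$, where $c_{n,d}=\Theta_d(n^{d/2})$.

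## Appendix B. Deferred proofs from Section 2

**Proof of Lemma 9** For $t,\nu\ge0$, define

$$H(w,\nu)=\max_{z\in Z}\big(\langle w,z\rangle+\nu r(z)\big),\qquad\bar H(t,\nu)=\mathbb E\,H(tu,\nu),$$

where $u$ is a uniform unit vector in $\mathbb R^d$. The function $\bar H$ is continuous, convex and positively homogeneous. Since $M(Z)=M(Z-Z)/2\ge1/2$ and $\max r=1$, it satisfies $\bar H(t,\nu)\ge\max\{t/2,\nu\}$.

Choose $(t,\nu)$ to maximize $t^b\nu^{1-b}$ on the compact convex set $\{\bar H\le1\}$. Then $0<t\le2$, $\nu>0$ and $\bar H(t,\nu)=1$. First-order optimality and homogeneity give

$$\bar H(t',\nu')\ge b\,\frac{t'}t+(1-b)\frac{\nu'}\nu\qquad\text{for all }t',\nu'\ge0.\tag{13}$$

Call a unit vector $u$ *typical* if

$$(1-\xi)\bar H(t',\nu')\le H(\pm t'u,\nu')\le(1+\xi)\bar H(t',\nu')\qquad\text{for all }t',\nu'\ge0.$$

It suffices to check this when $t'+\nu'=1$. On that segment $\bar H\ge1/3$, and $H(\pm t'u,1-t')$ is $2$-Lipschitz in $u$ and $3$-Lipschitz in $t'$. By (A1) and a net of $O(1/\xi)$ values of $t'$, a uniform $u$ is typical with probability tending to $1$ as $d\to\infty$, uniformly in $Z$ and $r$.

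For typical $u$, the inequality $H(-tu,\nu)\le1+\xi$ is property 1. The minimax theorem and (13) also give

$$\max_{z\in Z}\min\Big\{\frac{t\langle u,z\rangle}b,\frac{\nu r(z)}{1-b}\Big\}=\min_{\rho\in[0,1]}H\Big(\frac{\rho t}bu,\frac{(1-\rho)\nu}{1-b}\Big)\ge1-\xi.$$

For any $u$, let $z(u)$ be the maximizer of least norm on the left. When $u$ is typical, $z(u)$ satisfies property 2, because $1+\xi+(1-\xi)b\ge1+b$.

Now draw a uniformly random orthonormal frame $u_1,\dots,u_J$, and put $z_j=z(u_j)$. For $j\ne k$, conditionally on $u_k$, the vector $u_j$ is a uniform unit vector in $u_k^\perp$. Hence $\mathbb E\langle u_j,z_k\rangle^2\le4/(d-1)$. For $d$ large in terms of $J$ and $\xi$, with positive probability all the $u_j$ are typical and $t|\langle u_j,z_k\rangle|\le\xi$ for all $j\ne k$. Such a frame also satisfies property 3. ∎

**Proof of Lemma 10** Let $\Phi_k:(0,1)^N\to\operatorname{int}Q_k$ be the Knothe map. Its $i$th coordinate $\Phi_{k,i}(U)$ is the $U_i$-quantile of the $i$th coordinate of a uniform point of $Q_k$, conditioned on the first $i-1$ coordinates already produced.

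Thus $\Phi_{k,i}$ depends only on $U_1,\dots,U_i$. Its derivative in $U_i$ is the reciprocal of the conditional density, which is positive and continuous in the interior of its support. Multiplying these derivatives gives $\prod_i\partial_i\Phi_{k,i}=\operatorname{vol}Q_k$.

Set $Y_k=\Phi_k(U)$ for a single uniform $U\in(0,1)^N$. By scaling, assume $s=1$. The map $\Phi=\sum_k\pi_k\Phi_k$ is triangular, and its $i$th coordinate is strictly increasing in $U_i$. By the AM–GM inequality, its Jacobian satisfies

$$\prod_i\sum_k\pi_k\,\partial_i\Phi_{k,i}\ge\prod_k(\operatorname{vol}Q_k)^{\pi_k}\ge v.$$

Changing variables one coordinate at a time, from last to first, gives $\operatorname{vol}G\ge v\Pr[\Phi(U)\in G]$. ∎

## Appendix C. Deferred proofs from Section 4

**Proof of Lemma 13** Use the equal mixture of $2|X|$ components. For each $x\in X$, these are the uniform distributions on the ball and on the sphere with center $(1-\xi)x$ and radius $\xi$.

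We may assume that each sample is labeled with its component, since the algorithm can draw the label from its conditional law given the sample point. For $X=\{0\}$, the label is determined almost surely by the norm of the point.

The ball component has mean reward $\tilde\psi(x)$. For a uniform unit vector $u$, the identity of Flaxman, Kalai and McMahan (2005) gives

$$\nabla\tilde\psi(x)=\frac{(1-\xi)n}\xi\,\mathbb E\big[\psi((1-\xi)x+\xi u)\,u\big].$$

Each coordinate of this estimator is bounded by $n/\xi$. By Hoeffding's inequality, $O(n^3\xi^{-4}\log(2n|X|/\delta))$ samples per component give empirical means $v_x,g_x$ with

$$|v_x-\tilde\psi(x)|\le\xi/4\qquad\text{and}\qquad|g_x-\nabla\tilde\psi(x)|\le\xi/8$$

for all $x\in X$, except with probability $\delta/2$. By a Chernoff bound, the stated total gives every component this many samples, except with probability $\delta/2$.

Set $\tau_x(y)=v_x+\langle g_x,y-x\rangle+\xi/2$. On $B$, this exceeds the true tangent at $x$ by an amount between $0$ and $\xi$. ∎

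**Proof of Lemma 14** *The directions.* We first find a set $\mathcal W$ of $O_{\gamma,\xi}(n\gamma^n)$ unit vectors with the following property. For every orthonormal pair $(v,v')$, some $w\in\mathcal W$ has $(\langle w,v\rangle,\langle w,v'\rangle)$ within distance $\xi$ of $(\theta,0)$.

By (A6), the density of this projection for a uniform $w$ is $\Omega(\gamma^{-n})$ on $\theta B^2$. For a fixed pair, the projection is thus within $\xi/2$ of $(\theta,0)$ with probability $\Omega_{\gamma,\xi}(\gamma^{-n})$. The orthonormal pairs have a $\xi/2$-net in $\mathbb R^{2n}$ of size $e^{O_\xi(n)}$. A union bound over this net shows that independent random directions give the required set with positive probability. Let

$$X=\{i\xi w:\ w\in\mathcal W,\ i\in\mathbb Z,\ 0\le i<1/\xi\}.$$

*A point on a ray.* Given $c,u\in B$, put

$$\Delta=-\frac{|c|}\gamma\cdot\frac{\theta u}{\sqrt{1-\theta^2|u|^2}},\qquad\rho=|\theta c+\Delta|.$$

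Then $|\Delta|\le1$ and $\rho\le2$. Choose an orthonormal pair $(v,v')$ whose span contains $c$ and $u$, with $\theta c+\Delta=\rho v$. Take the corresponding $w\in\mathcal W$, and let $x'=\rho w$. The projection of $x'$ onto this span is within $2\xi$ of $\theta(\theta c+\Delta)$. Using (6),

$$|x'-c|^2\le|\Delta|^2+|c|^2/\gamma^2+4\xi,\qquad\langle u,x'\rangle\le\theta^2\langle u,c\rangle+\theta\langle u,\Delta\rangle+2\xi.$$

The choice of $\Delta$ gives

$$\sqrt{|\Delta|^2+|c|^2/\gamma^2}+\theta\langle u,\Delta\rangle=\frac{|c|}\gamma\sqrt{1-\theta^2|u|^2}.$$

Let $s_0=1/(1+|x'-c|)\ge1/4$ and $x_0=s_0x'$. Then $x_0\in s_0c+(1-s_0)B\subseteq B$, and

$$\frac{1+\langle u,x_0\rangle}{s_0}=1+|x'-c|+\langle u,x'\rangle\le1+\theta^2\langle u,c\rangle+\frac{|c|}\gamma\sqrt{1-\theta^2|u|^2}+2\sqrt\xi+2\xi.$$

*Moving to $X$.* Choose $x\in X$ within distance $\xi$ of $(1-\xi)x_0$, and put $s=(1-\xi)s_0\ge1/8$. Then

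$$x\in(1-\xi)x_0+\xi B\subseteq sc+(1-s)B.$$

Replacing $(x_0,s_0)$ by $(x,s)$ changes the ratio above by $O(\xi)$. ∎
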